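# Stepsize limits of the multiplicative algorithm for convex programming problems

Claude

*Autonomous unpublished manuscript*

Popkov's multiplicative saddle-point algorithm converges on nondegenerate convex programs once its stepsize is small enough. We determine how small it has to be for regular, linearly constrained problems with strict complementarity, a well-conditioned objective and bounded data. The initial points range over a fixed level set of the entropy Lyapunov function. In the worst case over all dimensions the threshold is $\varepsilon^{1+o(1)}$, where $\varepsilon$ is the least positive coordinate of the primal solution. On the same problems, the exponential variant and the Arrow–Hurwicz–Uzawa algorithm admit a stepsize equal to an absolute constant. The obstruction is an exact periodic trajectory. For a quadratic test problem with two variables and two constraints, the threshold is already $O(\varepsilon^{1/3})$.

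## 1. Introduction

The algorithm of Dubov, Imelbayev, Popkov (1983) multiplies each primal and dual variable by a factor $1-\gamma F_i$. Here $\gamma$ is the stepsize and $F_i$ is, up to sign, a partial derivative of the Lagrange function. Popkov (1995) analysed it under regularity, strict complementarity and positive definiteness of the Hessian. He showed that every compact set $\mathcal G$ of positive initial points has a threshold $a(\mathcal G)>0$ below which the algorithm converges.

That proof rests on compactness and gives no value for $a(\mathcal G)$. The scheme is presented there as less demanding than the Arrow–Hurwicz–Uzawa (AHU) algorithm. One might therefore expect a threshold determined by the curvature of the objective and by the sizes of the data and of $\mathcal G$.

No such threshold exists. The missing parameter is the least positive coordinate $\varepsilon$ of the primal solution. For the linearly constrained problems and the initial sets of Section 2 we prove the following.

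- (i) Every $\gamma\le c_0\varepsilon$ gives convergence, where $c_0$ is an absolute constant.
- (ii) The exponent 1 cannot be lowered. For each $\delta\in(0,1)$ and each small $\gamma$, the algorithm cycles on a problem with $\varepsilon\ge\gamma^{1+\delta}$, at most $\gamma^{-\delta}$ variables, and Hessian within $\delta$ of the identity.
- (iii) With two variables, two constraints and a quadratic objective, convergence can fail for $\gamma$ of order $\varepsilon^{1/3}$.
- (iv) With the factor $e^{-\gamma F_i}$, or with the AHU algorithm, every $\gamma\le c_0$ gives convergence.

The main result is (ii). Eggermont (1990) and Gasnikova (2009) study multiplicative methods for minimization and for dual entropy problems. Bailey, Piliouras (2018) prove nonconvergence of multiplicative weights in bilinear games, where the differential approximation does not converge either. In our examples it does.

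For optimistic exponential weights, a small equilibrium coordinate is known to slow convergence (Cai et al., 2024; Lazarsfeld et al., 2026), but it does not restrict the stepsize (Orabona, 2026). In congestion games the linear factor converges while the exponential one can cycle (Palaiopanos, Panageas, Piliouras, 2017). Statements (ii) and (iv) give the opposite separation.

We borrow several ideas. The Lyapunov function and its correction by the Lagrange function are Popkov's. The weighting of the second-order term in (7) below is familiar from the Prod algorithm (Cesa-Bianchi, Mansour, Stoltz, 2007). Goujaud, Taylor, Dieuleveut (2023) fit an objective to a rotationally symmetric cycle of the heavy-ball method. The assertion about AHU is of a known type (see He, You, Yuan, 2014, for alternating updates) and is included only for comparison.

## 2. Problem statement

We study the problems
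$$\min f(x),\qquad Ax-b\ge0,\qquad x\in R^m_+,\tag{1}$$
with $f\in C^2(R^m)$ and an $r\times m$ matrix $A$. For $z=(x,\lambda)$ put
$$P(z)=f(x)-\lambda^T(Ax-b),\qquad F(z)=(\nabla f(x)-A^T\lambda,\ Ax-b).\tag{2}$$
The multiplicative algorithm is
$$z_i^{s+1}=z_i^s\,(1-\gamma F_i(z^s)).\tag{3}$$
It is the Euler scheme for equations (10) of Popkov (1995). The dual factor in formula (9) of that paper is printed with the opposite sign, and we follow its formulas (10) and (26). We compare (3) with the exponential and AHU algorithms,
$$z_i^{s+1}=z_i^se^{-\gamma F_i(z^s)}\qquad\text{and}\qquad z_i^{s+1}=\max\{0,\ z_i^s-\gamma F_i(z^s)\}.\tag{4}$$

We keep Popkov's two conditions at the solution: the gradients of the active constraints, including the sign constraints, are linearly independent, and complementarity is strict. His inequality $m<r$ is immaterial, since one can append constraints $1\ge0$ whose multipliers do not affect the other variables.

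For $0<\varepsilon\le1$, let $\mathcal P(\varepsilon)$ consist of all such problems, of any dimensions, whose data and saddle point $z^*$ satisfy
$$\tfrac12I\preceq\nabla^2f\preceq2I,\quad \|A\|\le2,\quad \|z^*\|_\infty\le1,\quad\|F(z^*)\|_\infty\le1,\quad x_j^*\notin(0,\varepsilon)\ \text{ for all } j.\tag{5}$$
Unmarked norms are Euclidean or spectral. The Lyapunov function and its level sets are
$$V(z)=\sum_i\Big(z_i-z_i^*-z_i^*\ln\frac{z_i}{z_i^*}\Big),\qquad\mathcal B_t=\{z\ge0:V(z)\le t\},\tag{6}$$
where a summand with $z_i^*=0$ equals $z_i$.

Let $a(\varepsilon)$ be the supremum of the numbers $a$ such that (3) converges to $z^*$ for all problems in $\mathcal P(\varepsilon)$, all $\gamma\in(0,a)$ and all $z^0\in\mathcal B_1$. Our task is to estimate $a(\varepsilon)$.

Below, $c$ and $C$ are positive constants that may change from line to line, $\asymp$ means equality up to such constants, and $\Delta$ is the increment over one step.

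## 3. Convergence and cycling of the algorithm

Put $\varphi(t)=t-1-\ln t$. Along positive trajectories of (3),
$$\Delta V=-\gamma F^T(z-z^*)+\sum_iz_i^*\,\varphi(1-\gamma F_i).\tag{7}$$
For the exponential algorithm the last sum is replaced by $\sum_iz_i\varphi(e^{-\gamma F_i})$.

The different weights explain our results. Under (3), a coordinate $x_j$ close to zero adds about $\gamma^2x_j^*F_j^2/2$ to $V$, while strong convexity removes only about $\gamma x_j^{*2}$ on its account. The difficulty in building a cycle is to bring this coordinate back without a large overshoot, which would dissipate the gain.

**LEMMA 3.1** *There is an absolute constant $c_0>0$ such that the following holds for every problem in $\mathcal P(\varepsilon)$.*

*(a) If $\gamma\le c_0\varepsilon$, then (3) converges to $z^*$ from every point of $\mathcal B_1$, at an asymptotically linear rate.*

*(b) If $\gamma\le c_0$, then both algorithms (4) converge to $z^*$ from every point of $\mathcal B_1$, and $z^*$ is locally asymptotically stable for (3).*

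**LEMMA 3.2** *For each integer $n\ge2$ there are a polynomial $E(\theta)=\sum_{l=0}^{\ell}e_l(1-\cos2^l\theta)$, $\ell\ge1$, and numbers $\mu_k$, zero for $k<0$, such that $E(\theta)\asymp\theta^{2n}$ on $[-\pi,\pi]$ and*
$$1\le\mu_k\le C(k+1),\qquad\sum_{l=0}^{\ell}4^le_l\,\mu_{k-l}=1\qquad(k\ge0).\tag{8}$$
*The constants depend only on $n$.*

The Appendix contains the proofs of both lemmas.

**THEOREM 3.1** *Let $0<\delta<1$. For every sufficiently small $\gamma>0$ there is a problem in $\mathcal P(\gamma^{1+\delta})$ with*
$$f\in C^\infty,\qquad\|\nabla^2f-I\|\le\delta,\qquad m+r\le\gamma^{-\delta},$$
*on which (3) has a positive periodic trajectory in $\mathcal B_\delta$ satisfying $\|\lambda^s-\lambda^*\|\ge\gamma^\delta$ for all $s$. Consequently,*
$$c_0\varepsilon\le a(\varepsilon)\le\varepsilon^{1-o(1)}\qquad(\varepsilon\to0).$$

**Proof.** We prescribe the trajectory first and then fit the problem to it.

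**1. Scales and rings.** Fix an even $n\ge60$ with $(n-26)\delta>26$ and apply Lemma 3.2. Let $B$ be the power of two with $B^{26-n}\le\gamma<(B/2)^{26-n}$.

In this proof constants may depend on $n$, and limits refer to $B\to\infty$. We write $u\lesssim v$ if $|u|\le C(\ln B)^Cv$. We write $u\doteq v$ if $u-v=O(B^{-j})$ for every fixed $j$. Put
$$\varepsilon=B^{-n},\qquad2^K=B^{n/2-9},\qquad M=K+\ell,\qquad N=\lceil(\gamma\varepsilon B^7)^{-1}\rceil,$$
and, for the *levels* $k=0,\dots,M$,
$$h_k=2\pi2^k/N,\qquad\omega_k=h_k/\gamma,\qquad U_k=4^{K-k}B.$$
Then $M=O(\ln B)$ and
$$\gamma\asymp\varepsilon B^{26},\quad\omega_0\asymp\varepsilon B^7,\quad cB\le U_k\le U_0=\varepsilon^{-1}B^{-17},\quad U_k\omega_k^2\asymp\varepsilon B^{-3}.\tag{9}$$
In particular, $U_k\omega_k=O(B^{-10})$ and $\omega_k^2=O(\varepsilon B^{-4})$. All estimates are uniform in $k$, and we omit this index when the level is fixed.

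For a $2\pi$-periodic function $X$, denote its mean by $\langle X\rangle$ and put $\hat X(l)=\langle Xe^{-\mathrm il\theta}\rangle$ and
$$X[\theta]=\big(X(\theta+2\pi j/B)\big)_{j=0}^{B-1}.$$
A *ring* of level $k$ with *profile* $X$ is a group of $B$ variables equal to $X[sh_k]$ at step $s$. Every ring is $N$-periodic in $s$.

The $l$-th harmonic of a vector $v\in R^B$ is $v_{(l)}=B^{-1}\sum_jv_je^{-2\pi\mathrm ijl/B}$. Every periodic function used below has $j$-th derivative $O(B^{C+j/2})$ for each fixed $j$, with $C$ independent of $j$. The resulting decay of its Fourier coefficients gives
$$X[\theta]_{(l)}\doteq\hat X(l)e^{\mathrm il\theta},\qquad0\le l\le2^\ell.\tag{10}$$

Steps 2 and 3 define three kinds of primal rings. Each has a profile $X=\mathrm{const}\cdot e^u$ and a *forcing* $p$, which is a trigonometric polynomial with frequencies among $0,1,2,4,\dots,2^\ell$. Define
$$R(\theta)=\frac1\gamma\Big(\frac{X(\theta+h)}{X(\theta)}-1\Big)+X(\theta)-\langle X\rangle-p(\theta),\qquad Z_k=\sum\overline{\hat X(2^l)}\,\hat p(2^l).\tag{11}$$
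The sum runs over $0\le l\le\ell$ and over these rings at level $k-l$.

We shall make $R$ small, so that it can be absorbed into $f$. We shall also make $Z_k$ positive imaginary, which lets one matrix $A$ serve in both the primal and the dual equations.

If $u$ is a trigonometric polynomial of bounded degree with coefficients $O(U)$, Taylor's formula gives
$$\gamma^{-1}\big(e^{u(\theta+h)-u(\theta)}-1\big)=\omega u'+\tfrac12\gamma\omega^2u'^2+O(\gamma\omega^2U+\gamma^2\omega^3U^3).\tag{12}$$
By (9), the remainder and each of its derivatives are $O(\varepsilon)$.

**2. Pumps.** These rings produce the gain in (7). Define $Y$ and $\kappa_k$ by
$$Y'=E-\frac{\langle E\rangle}{\langle E'^2\rangle}E'^2,\quad Y(0)=0,\qquad\kappa_k=\frac{\gamma U_k^2\omega_k^2\langle E'^2\rangle}{2\langle E\rangle}\asymp4^{-k}\varepsilon B^6.$$
Then $Y$ is an odd trigonometric polynomial, $|Y|+E'^2\le CE$, and $\kappa/\omega=O(1/B)$. Each level $k\le K$ has one pump, with
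$$u=-UE+\frac\kappa\omega Y,\qquad\langle X\rangle=\varepsilon\mu_k,\qquad p=\omega u'+\tfrac12\gamma(U\omega E')^2=-U\omega E'+\kappa E.$$

Since $E\asymp\theta^{2n}$, we have $X\asymp\langle X\rangle U^{1/(2n)}e^{-UE}$. Rescaling $\theta$ by $U^{1/(2n)}\le B^{1/2}$ gives
$$X^{(j)}\lesssim\varepsilon B^{(j+1)/2},\qquad\langle XE\rangle=O(\langle X\rangle/U),\qquad\operatorname{Re}\hat X(2^l)=\langle X\rangle\big(1+O(B^{-1/n})\big).\tag{13}$$
The odd part of $X$ is $O(XE\kappa/\omega)$, so $\operatorname{Im}\hat X(2^l)=O(\langle X\rangle\kappa/(U\omega))$. Replacing $u'^2$ by $(UE')^2$ in (12) costs $O(\gamma U\omega\kappa)=O(\varepsilon)$. Hence $R,R',R''\lesssim\varepsilon B^{3/2}$.

Let $Z_k^\circ$ be the contribution of the pumps to $Z_k$. We have
$$\hat p(2^l)=\tfrac12e_l(\mathrm i2^lU\omega-\kappa),\qquad 2^lU_{k-l}\omega_{k-l}=4^lU_k\omega_k.$$
Together with (8), the estimates above give $\operatorname{Re}Z_k^\circ\lesssim\varepsilon^2B^6$ and
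$$\operatorname{Im}Z_k^\circ=\tfrac12\varepsilon U_k\omega_k(1+o(1))\quad(k\le K),\qquad\operatorname{Im}Z_k^\circ\lesssim\varepsilon B\omega_k\quad(k>K).\tag{14}$$

Since $\langle Xu'\rangle=0$, (13) gives $\langle Xp\rangle=O(\kappa\langle X\rangle/U)$. By Parseval's identity, one pump contributes to $\sum_k\operatorname{Re}Z_k^\circ$ the amount
$$\tfrac12\big(\langle Xp\rangle-\langle X\rangle\langle p\rangle\big)=-\tfrac12\kappa\langle X\rangle\langle E\rangle(1+o(1)).$$
We can therefore define $\eta>0$ by
$$(M+1)\eta^2=-\sum_{k=0}^M\operatorname{Re}Z_k^\circ\asymp\varepsilon^2B^6.\tag{15}$$
Thus $\eta$ equals $\varepsilon B^3$ up to logarithmic factors.

**3. Clocks and converters.** Clocks dissipate the gain, and converters distribute it among the levels.

Each level $k\le M$ has one clock, with
$$u=B^{-1}\cos\theta,\qquad\hat X(1)=\eta,\qquad p=\omega u'+2\eta\cos\theta.$$
Here $\langle X\rangle\asymp\eta B$, and $X-\langle X\rangle-2\eta\cos\theta=O(\eta/B)$ together with its derivatives. The clock contributes $\eta^2+\mathrm i\omega_k\eta/(2B)$ to $Z_k$.

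Each level $k<M$ has one converter, with
$$u=\cos\theta+\beta_k\sin2\theta,\qquad\langle X\rangle=\varepsilon,\qquad p=\omega u',\qquad|\beta_k|\le1.$$
Its contributions to $Z_k$ and $Z_{k+1}$ are $O(\varepsilon\omega_k)$. Because $\langle Xu'\rangle=0$, their real parts are $T_k$ and $-T_k$, where $T_k=-\frac12\omega_k\langle X\sin\theta\rangle$.

The ratio $\langle X\sin\theta\rangle/\varepsilon$ is a fixed continuous odd function of $\beta_k$. It is positive at $\beta_k=1$, since symmetrization gives
$$\langle e^{\cos\theta+\sin2\theta}\sin\theta\rangle=\langle\sinh(\cos\theta)\sinh(\sin2\theta)\sin\theta\rangle>0.$$
So $T_k$ can take any value with $|T_k|\le c\varepsilon^2B^7$. We choose
$$T_k=-\sum_{j\le k}(\operatorname{Re}Z_j^\circ+\eta^2)\lesssim\varepsilon^2B^6.$$
Then $\operatorname{Re}Z_k=0$ for $k<M$, and also for $k=M$ by (15). Combining this with (14), we obtain at all levels
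$$Z_k=\mathrm i\omega_kH_k,\qquad H_k\asymp\varepsilon U_k+\eta/B=O(B^{-17}).\tag{16}$$
By (12) and step 2, all three kinds of rings satisfy
$$R,\ R',\ R''\lesssim\eta/B.\tag{17}$$

**4. Correction of the objective.** Let $y$ collect the variables of the rings defined so far at level $k$. Let $\mathbf X(\theta)$ and $\mathbf R(\theta)$ collect the corresponding vectors $X[\theta]$ and $R[\theta]$. Let $\zeta(y)$ be the first harmonic of the clock variables, and put $\vartheta=\arg\zeta$ and $\rho=\eta\sqrt B$.

Fix smooth functions $\chi_1$ and $\chi_2$. The first equals 1 near 1 and vanishes outside $[1/2,2]$. The second equals 1 on $[0,2]$ and vanishes beyond 3. With a number $q_k$ to be chosen in step 5, put
$$f_k(y)=\chi_1\Big(\frac{|\zeta|}\eta\Big)\chi_2\Big(\frac{\|y-\langle\mathbf X\rangle\|}\rho\Big)\big(\mathbf X(\vartheta)-y\big)^T\mathbf R(\vartheta)+q_kB|\zeta|^2.$$

On the support of the first term, the derivatives of order $j=1,2$ of $\vartheta$ and of the cutoffs are $O(\rho^{-j})$. There the vectors $\mathbf X-y$, $\mathbf X'$, $\mathbf X''$ have norms $O(\rho)$. By (17), the vectors $\mathbf R,\mathbf R',\mathbf R''$ have norms $\lesssim\rho/B$. Hence
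$$\|\nabla^2f_k\|\lesssim B^{-1}+|q_k|.\tag{18}$$

Near $y=\mathbf X(\theta)$ both cutoffs equal 1. At this point (10) gives $\zeta\doteq\eta e^{\mathrm i\theta}$ and $\mathbf X'^T\mathbf R\doteq B\tau_k$, where $\tau_k=\sum\langle X'R\rangle\lesssim\eta^2/B$ is summed over the rings of level $k$. On the clock variables,
$$\nabla\vartheta\doteq-(B\eta)^{-1}\sin[\theta],\qquad\nabla(B|\zeta|^2)\doteq2\eta\cos[\theta].$$
Put $\tilde p=p+2q_k\eta\cos\theta-(\tau_k/\eta)\sin\theta$ for clocks, and $\tilde p=p$ for the other rings. On each ring of level $k$ we then have
$$\nabla f_k(\mathbf X(\theta))\doteq(\tilde p-p-R)[\theta].\tag{19}$$
Replacing $p$ by $\tilde p$ changes $Z_k$ into
$$\tilde Z_k=q_k\eta^2+\mathrm i(\omega_kH_k+\tau_k/2),\qquad\tau_k=o(\omega_kH_k).$$

**5. Multipliers.** Each level has one ring of multipliers, with profile $\Lambda=\nu e^v$. Here $\nu>0$ is still free, and
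$$\alpha=2B\sqrt H\lesssim B^{-7},\qquad t=\frac{\alpha h}2,\qquad v(\theta)=-2\operatorname{Re}\sum_{j=1}^B\frac{(-\mathrm it)^je^{\mathrm ij\theta}}{j(e^{\mathrm ijh}-1)}.$$
The logarithmic series gives $v(\theta+h)-v(\theta)\doteq\ln|1+\mathrm ite^{\mathrm i\theta}|^2$. Thus
$$\frac1\gamma\Big(\frac{\Lambda(\theta+h)}{\Lambda(\theta)}-1\Big)\doteq d-\alpha\omega\sin\theta,\qquad d=t^2/\gamma=o(\varepsilon).\tag{20}$$
Since $Bh\to0$, we have $v=\alpha\cos\theta+O(\alpha h)$. Hence $\operatorname{Re}\hat\Lambda(1)=\frac12\nu\alpha(1+o(1))$ and $\operatorname{Im}\hat\Lambda(1)=O(\nu\alpha h)$.

Choose $\nu$ and $q_k$ so that
$$\tilde Z_k=\tfrac12\mathrm i\alpha\omega\,\hat\Lambda(1).\tag{21}$$
The imaginary part of (21) is linear in $\nu$ and gives $\nu=B^{-2}(1+o(1))$. The real part then gives $q_k=O(\gamma\omega^2H/\eta^2)\lesssim\gamma$. In particular, $|\hat\Lambda(1)|^2\asymp B^{-2}H$.

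Define a matrix $A_0$ by blocks. Between the multipliers of level $k$ (index $j'$) and a pump, clock or converter of level $k-l$, $0\le l\le\ell$ (index $j$), put
$$(A_0)_{j'j}=\frac2B\operatorname{Re}\big(g\,e^{2\pi\mathrm i(2^lj-j')/B}\big),\qquad g=\frac{\hat{\tilde p}(2^l)}{\hat\Lambda_k(1)}.$$
All other blocks are zero.

Each block has norm $|g|$ and reads only the harmonic $2^l$ of its primal ring. Different levels $k$ therefore act on orthogonal subspaces and have orthogonal ranges. At level $k$,
$$\sum|\hat{\tilde p}(2^l)|^2\lesssim U_k^2\omega_k^2\lesssim B^{-3}H_k.$$
It follows that $\|A_0\|^2\lesssim B^{-1}$.

Both $A_0$ and $A_0^T$ annihilate vectors that are constant on rings. Equation (21) says that $\sum\bar g\hat X(2^l)=-\mathrm i\alpha\omega/2$. Hence, by (10), along the prescribed trajectory
$$A_0^T\lambda\doteq(\tilde p-\langle p\rangle)[\theta],\qquad A_0x\doteq\alpha\omega\sin[\theta].\tag{22}$$
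These relations hold on each primal and each dual ring respectively, with $\theta=sh_k$ at level $k$.

**6. Closing the cycle.** Add $B$ primal *slack* variables at every level. Couple them to the multipliers of that level by the invertible matrix
$$S=\Pi+\varepsilon^{10}(I-\Pi),$$
where $\Pi$ is the orthogonal projector onto constant vectors. Put $A=[A_0,\ \operatorname{diag}(S,\dots,S)]$. Its rows are independent, and $\|A\|\le2$.

Let $x^*$ equal $\langle X\rangle+\langle p\rangle$ on each pump, clock and converter, and $\varepsilon$ on the slack variables. Let $\lambda^*$ equal $\langle\Lambda\rangle+d$ on each dual ring. Put
$$b=Ax^*,\qquad f_\circ(x)=\tfrac12\|x-x^*\|^2+\lambda^{*T}Ax+\sum_kf_k.$$

Since $S$ is invertible, we can choose the slack values at each step so that the dual equations of (3) hold exactly. These values are $N$-periodic. By (20) and (22) they are $\doteq\varepsilon-d$, and so they are positive.

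With the objective $f_\circ$, the primal equations of (3) read, coordinate by coordinate,
$$\gamma^{-1}(x^{s+1}/x^s-1)=-(x^s-x^*)-\sum_k\nabla f_k(x^s)+A^T(\lambda^s-\lambda^*).\tag{23}$$
On pumps, clocks and converters the two sides agree in the sense of $\doteq$, by (11), (19) and (22). On the slack variables the left side is $\doteq0$ and the right side is $d-d+O(\varepsilon^{10})$. Hence the right side minus the left side is a vector $\xi^s$ with $\|\xi^s\|\le\varepsilon^9$.

The clock of level 0 has first harmonic $\doteq\eta e^{2\pi\mathrm is/N}$ at $x^s$, and 0 at $x^*$. The points $x^0,\dots,x^{N-1},x^*$ are therefore at least $\eta/N\ge\varepsilon^3$ apart. Put
$$f(x)=f_\circ(x)+\sum_{s=0}^{N-1}\chi_2\big(9\varepsilon^{-3}\|x-x^s\|\big)\,(x-x^s)^T\xi^s.$$
The added terms have disjoint supports that avoid $x^*$. They change the Hessian by $O(\varepsilon^6)$ and the gradient at $x^s$ by $\xi^s$. Thus $(x^s,\lambda^s)$ is an exact periodic trajectory of (3).

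**7. Verification.** The functions $f_k$ depend on disjoint groups of variables, so (18) gives $\sup\|\nabla^2f-I\|\to0$. Each $\zeta$ vanishes at $x^*$, whence $F(z^*)=0$. Since $z^*>0$ and $A$ has independent rows, strict complementarity and regularity hold.

The choice of $n$ gives $x_j^*\ge\varepsilon\ge\gamma^{1+\delta}$ and $m+r\le5B(M+1)\le\gamma^{-\delta}$. Moreover,
$$x_j^s,\ x_j^*\lesssim\varepsilon B^6,\qquad\ln(x_j^s/x_j^*)\lesssim U_0,\qquad\lambda_i^s\asymp\lambda_i^*\asymp B^{-2}.$$
So (5) holds and $V(z^s)\lesssim B^{-1}$. The first harmonic of the multipliers of level 0 gives
$$\|\lambda^s-\lambda^*\|\ge cB^{-1}\sqrt{H_0}\ge B^{-10}\ge\gamma^\delta.$$
Thus $a(\gamma^{1+\delta})\le\gamma$ for all small $\gamma$. Since $\delta$ is arbitrary, the upper bound on $a$ follows. The lower bound is Lemma 3.1(a). ■

By Lemma 3.1(b), these cycles coexist with a locally stable solution. Both algorithms (4) converge from every point of the cycle with the same stepsize.

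## 4. Results for a test problem

The dimension in Theorem 3.1 grows as $\gamma\to0$. The absence of a uniform stepsize can already be seen in the problem
$$\begin{gathered}\min\ \tfrac12(x_1-\varepsilon)^2+\tfrac12(x_2-\varepsilon)^2+(1+\alpha)x_1+(1-\alpha)x_2,\\ x_1+x_2-2\varepsilon\ge0,\qquad\alpha(x_1-x_2)\ge0,\qquad x\in R^2_+.\end{gathered}\tag{24}$$
For $0<\alpha\le1$ it belongs to $\mathcal P(\varepsilon)$, with $z^*=(\varepsilon,\varepsilon,1,1)$.

**THEOREM 4.1** *There is an absolute constant $c_1\in(0,1]$ with the following property. Let $\gamma$ be sufficiently small, $\alpha=c_1\gamma$ and $\varepsilon=\alpha^3$. Apply (3) to (24) from $z^0=(\varepsilon,\varepsilon,1,t)$. If $1\le V(z^0)\le3$, the trajectory leaves $\mathcal B_3$. For some $t\in(1,4)$, it stays in $\mathcal B_1$ and does not converge to $z^*$.*

**Proof.** The notation of the preceding proof is not used here, and constants do not depend on $c_1$. In steps 1–3 we follow the trajectory while it remains in $\mathcal B_3$. There $x$ is bounded and $c\le\lambda_i\le C$. Put
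$$S=x_1+x_2,\quad\sigma=S-2\varepsilon,\quad q=\varepsilon\ln\frac{x_1}{x_2},\quad\tau=\frac{x_1-x_2}S=\tanh\frac q{2\varepsilon},$$
$$y=\lambda_2-1,\quad w=\alpha\tau y,\quad v=\lambda_1-1+w,\quad d=\tfrac12\sigma(1+\tau^2)+\varepsilon\tau^2.$$
Algorithm (3) gives
$$\begin{gathered}\Delta S=\gamma S(v-d),\qquad\Delta\lambda_1=-\gamma\lambda_1\sigma,\qquad\Delta y=-\gamma\alpha\lambda_2S\tau,\\ \Delta\tau=\frac{\gamma(1-\tau^2)(2\alpha y-S\tau)}{2(1+\gamma(v-d))},\qquad\Delta q=\gamma\varepsilon(2\alpha y-S\tau)(1+O(\gamma)).\end{gathered}\tag{25}$$

**1. Variation of $w$.** Call $\lceil1/(\gamma\varepsilon)\rceil$ consecutive steps a *window*. Over a window or a part of one,
$$\sum\gamma\sigma\le-\sum\Delta\ln\lambda_1\le C.$$
Hence $\sum\gamma S\le C$ and $\sum|\Delta y|\le C\alpha$.

If $y$ keeps its sign, then $\Delta\tau$ keeps its sign apart from terms of total size $O(1)$. Since $|\tau|<1$, this gives $\sum|\Delta\tau|\le C$. Otherwise $|y|\le C\alpha$ throughout, and $\sum|\Delta\tau|\le C+C\alpha^2/\varepsilon\le C/\alpha$. In both cases $\sum|\Delta w|\le C\alpha$.

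**2. The variables $S$ and $\lambda_1$.** Put $L=\ln(S/2\varepsilon)$ and $H_0=\sigma-2\varepsilon L$. Then $\sigma^2+\varepsilon^2L^2\le CH_0$ and $\sigma L\ge H_0$. Define a function of $(S,\lambda_1,w)$ by
$$H=H_0+I_1-c_2(\sigma v+I_2-\varepsilon vL),\qquad I_j=\int_{1-w}^{\lambda_1}(u-1+w)^j\,\frac{du}u.$$
For a small absolute constant $c_2$ we have $H\asymp H_0+v^2$ and $|\partial H/\partial w|\le C\sqrt H$.

If $S$ and $\lambda_1$ are updated while $w$ is held fixed, (25) yields
$$\begin{aligned}\Delta(H_0+I_1)&\le-\tfrac14\gamma\sigma^2+\gamma\varepsilon^2+C\gamma^2(\varepsilon v^2+\sigma^2+\varepsilon^2),\\ \Delta(\sigma v+I_2)&=2\gamma\varepsilon v^2+O(\gamma(\sigma^2+\varepsilon^2)),\\ \Delta(\varepsilon vL)&\le\tfrac32\gamma\varepsilon v^2-c\gamma\varepsilon H_0+C\gamma(\sigma^2+\varepsilon^2).\end{aligned}$$
Taking first $c_2$ and then $\gamma$ small, we obtain for fixed $w$
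$$\Delta H\le-c\gamma(\sigma^2+\varepsilon H)+C\gamma\varepsilon^2.\tag{26}$$

Updating $w$ changes $\sqrt H$ by at most $C|\Delta w|$. So, for a large constant $C'$, the quantity $J=\max\{0,\sqrt H-C'\sqrt\varepsilon\}$ obeys
$$J^{s+1}\le(1-c\gamma\varepsilon)J^s+C|\Delta w|.$$
Since $H=0$ initially, step 1 gives $H\le C\alpha^2$ at all times. Summing (26) over any stretch of steps now gives
$$\sum\gamma\sigma^2\le C\Big(\alpha^2+\varepsilon^2\sum\gamma+\alpha\sum|\Delta w|\Big).\tag{27}$$
Also $\lambda_1=1+O(\alpha)$. Over a window, therefore, $\sum\gamma\sigma=O(\alpha)$ and $\sum\gamma S\ge1$. Finally,
$$V=H_0+\varphi(\lambda_1)+\varphi(\lambda_2)-\varepsilon\ln(1-\tau^2)=\varphi(1+y)+|q|+O(\alpha^2).\tag{28}$$

**3. Growth of $V$.** Consider a *block* of $\lfloor c_3/\alpha\rfloor$ windows starting at a point with $V\ge1$. Both $y$ and $q$ vary by $O(\alpha)$ per window. If $c_3$ is a small absolute constant, (28) leaves two cases.

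- *$|y|\ge c$ throughout the block.* Then $q$ advances in a fixed direction by at least $c\alpha$ per window. Only $O(1)$ windows contain a point with $|q|<\alpha$, and $\tau$ has variation $O(1)$ in each of them. Elsewhere $1-\tau^2\le4e^{-1/\alpha^2}$.
- *$|q|\ge c$ throughout the block.* Then $\tau$ keeps its sign and $1-\tau^2\le4e^{-c/\varepsilon}$. Hence $y$ moves monotonically by at least $c\alpha$ per window. So $|y|$ exceeds a positive constant during a fixed fraction of the block.

In both cases $\sum|\Delta w|\le C\alpha$ and $\sum\gamma y^2\ge c/(\varepsilon\alpha)$ over the block. By (27),
$$\sum\gamma\|x-x^*\|^2\le C(\alpha^2+\varepsilon/\alpha)\le C\alpha^2.$$
Since $F_1-F_2=x_1-x_2-2\alpha y$, identity (7) gives
$$\Delta V\ge\tfrac13\gamma^2\varepsilon\alpha^2y^2-2\gamma\|x-x^*\|^2.$$
Thus $V$ grows over the block by at least $c\gamma\alpha-C\alpha^2$, which is positive for small $c_1$. Repeating this, we see that a trajectory which ever has $V\ge1$ leaves $\mathcal B_3$.

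**4. Choice of the initial point.** Let $t_1\in(1,4)$ solve $\varphi(t_1)=1$. The values $t\in[1,t_1]$ whose trajectories leave $\mathcal B_3$ form a relatively open set containing $t_1$. The values whose trajectories always have $V<1$ and converge to $z^*$ form a set containing 1, which is relatively open by Lemma 3.1(b).

These two sets are disjoint, so some $t$ lies in neither. By step 3 its trajectory always has $V<1$. Hence it does not converge to $z^*$. ■

Three limits of our results should be noted.

- (a) In fixed dimension the worst-case threshold is only located between $c_0\varepsilon$ and $C\varepsilon^{1/3}$.
- (b) The nonconvergent trajectories are not shown to attract their neighbours.
- (c) The class $\mathcal P(\varepsilon)$ places no lower bound on the least singular value of $A$, and this value is small in both examples. Lemma 3.1 needs no such bound.

## Appendix

**1. Proof of Lemma 3.1.** Each summand of (6) is at least $(\sqrt{z_i}-\sqrt{z_i^*})^2$. On $\mathcal B_3$ we therefore have $z_i\le8$, $\|z-z^*\|^2\le CV$ and $|F_i|\le C$. In particular, the factors in (3) are positive for small $\gamma$.

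Write $F^*=F(z^*)$. Complementarity and (5) give $0\le z^TF^*\le V$. Put
$$D=F^T(z-z^*)=(\nabla f(x)-\nabla f(x^*))^T(x-x^*)+z^TF^*,$$
$$Q=\sum_{j\le m}x_jF_j^2,\qquad W=P(x,\lambda)-P(x^*,\lambda).$$
On $\mathcal B_3$, conditions (5) imply
$$D\ge\tfrac12\|x-x^*\|^2+z^TF^*,\qquad\sum_i(\lambda_i+\lambda_i^*)F_{m+i}^2\le CD,\qquad D+Q+|W|\le CV.$$

For (3) and for the exponential algorithm, $\|\Delta x\|^2\le C\gamma^2Q$ and $\|\Delta\lambda\|^2\le C\gamma^2D$. Hence, for small $\gamma$,
$$\Delta W=P(x+\Delta x,\lambda)-P(x,\lambda)-\Delta\lambda^TA(x+\Delta x-x^*)\le-\tfrac12\gamma Q+C\gamma D.\tag{29}$$

The last sum in (7) is at most $\gamma^2\sum_iz_i^*F_i^2$. The primal coordinates with $x_j\ge x_j^*/2$ contribute at most $2\gamma^2Q$. The other primal coordinates satisfy $x_j^*\le4(x_j-x_j^*)^2/\varepsilon$. Thus
$$\Delta V\le-\gamma D+2\gamma^2Q+C\gamma^2D/\varepsilon.\tag{30}$$
Near $z^*$ the second group is empty, so (30) holds with 1 in place of $\varepsilon$. For the exponential algorithm it holds with 1 in place of $\varepsilon$ on all of $\mathcal B_3$, because the weights there are $z_i$.

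Let $\Theta=V+6\gamma W$. Under the respective stepsize restrictions, with $c_0$ small, (29) and (30) give
$$\Delta\Theta\le-\tfrac12\gamma D-\gamma^2Q,\qquad|\Theta-V|\le V/3,\tag{31}$$
and a step from $\mathcal B_2$ ends in $\mathcal B_3$. By induction $V(z^s)\le2V(z^0)$, which also gives stability. Summing (31) shows that $D\to0$ and $Q\to0$. In particular, $x^s\to x^*$.

Let $C'$ denote constants depending on the problem. Strict complementarity gives $\sum_{z_i^*=0}z_i\le C'D$. For $x$ near $x^*$ we have $\sum_{x_j^*>0}F_j^2\le C'Q$. By regularity, the active rows of $A$ remain independent when restricted to the columns with $x_j^*>0$. Hence $\|\lambda-\lambda^*\|^2\le C'(D+Q)$, and $z^s\to z^*$. Near $z^*$ the same bounds give $V\le C'(D+Q)$, so (31) yields a linear rate.

For the AHU algorithm put $\xi=x-x^*$ and $y=\lambda-\lambda^*$. The projection inequality and the optimality of $z^*$ give
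$$\Delta\|z-z^*\|^2\le-\|\Delta z\|^2-2\gamma(F-F^*)^T(z+\Delta z-z^*).$$
The last scalar product equals
$$(\nabla f(x)-\nabla f(x^*))^T(\xi+\Delta x)-\Delta(y^TA\xi)+\Delta\lambda^TA(2\xi+\Delta x).$$
For small $\gamma$ it follows that
$$\Delta\big(\|z-z^*\|^2-2\gamma y^TA\xi\big)\le-\|\Delta z\|^2-\gamma\|\xi\|^2+C\gamma\|\Delta z\|(\|\xi\|+\|\Delta z\|)\le-\tfrac12\|\Delta z\|^2.$$
So the iterates are bounded and $\Delta z\to0$. Every limit point is a fixed point of the algorithm, and hence equals $z^*$. ■

**2. Proof of Lemma 3.2.** We use Richardson extrapolation with large ratios. Put
$$E_1=1-\cos\theta,\qquad E_{j+1}(\theta)=E_j(\theta)-q_j^{-2j}E_j(q_j\theta),\qquad q_j=2^{d_j},$$
with positive integers $d_j$ to be chosen. The functions $G_j=E_j/\theta^{2j}$ satisfy
$$G_{j+1}(\theta)=\big(G_j(\theta)-G_j(q_j\theta)\big)/\theta^2.$$
We have
$$G_1(\theta)=\int_0^1(1-t)\cos t\theta\,dt,\qquad\frac{\cos t\theta-\cos qt\theta}{\theta^2}=\int_t^{qt}\!\!\int_0^u\cos v\theta\,dv\,du.$$
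By induction, each $G_j$ is the cosine transform of a nonzero nonnegative density with bounded support. Thus $G_j(0)>0$, $G_j''(0)<0$, $G_j(\theta)<G_j(0)$ for $\theta>0$, and $G_j\to0$ at infinity.

Suppose that $G_j>0$ on $[0,\pi]$, as is true for $j=1$. By the properties just listed, there is $\theta_0\in(0,\pi)$ such that $G_j(\theta')<G_j(\theta)$ whenever $0<\theta\le\theta_0$ and $\theta'>\theta$. On $[\theta_0,\pi]$ the inequality $G_j(q_j\theta)<G_j(\theta)$ holds once $d_j$ is large. Then $G_{j+1}>0$ on $[0,\pi]$. So $E=E_n$ satisfies $E\asymp\theta^{2n}$.

The coefficients of $E$ obey
$$\sum_l4^le_lt^l=\prod_{j=1}^{n-1}\big(1-4^{(1-j)d_j}t^{d_j}\big).$$
The reciprocal of the first factor has coefficients 0 and 1. The reciprocals of the other factors have nonnegative summable coefficients. Hence the reciprocal of the product has bounded nonnegative coefficients and constant term 1. Their partial sums $\mu_k$ satisfy (8). ■
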